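# From Invertible Resets to Networks of Unstable Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unstable attractors of pulse-coupled oscillators are expected to lose their basins once the reset becomes invertible. We establish limits of this rule for delay-coupled oscillators with a concave logarithmic rise function and a linear partial reset of strength $c$. Four oscillators with tuned excitatory and inhibitory couplings have two hyperbolic saddle orbits that remain attractors, each enclosed by the other's basin, for every $c\in[0,1]$. Conversely, for periodic orbits that at some time have no pulse in transit, persistence over an interval of $c$ requires both inhibition and tuning, at any network size. Purely excitatory networks admit such unstable attractors for at most countably many $c$. A homogeneous network of three oscillators shows that $c=1$ can be among these values.

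---

An attractor in the sense of Milnor [1] collects a set of initial conditions of positive measure, but it need not be stable. Even a saddle can be an attractor if the dynamics compresses a volume of states onto its stable manifold. Whether a model has such *unstable attractors* therefore depends on where it loses information.

Networks of oscillators that exchange delayed pulses [2,3] are the standard setting for this phenomenon [4]. Unstable attractors have been established rigorously for four oscillators [5] and for any number from three upwards, and they can be joined in cycles [6]. They have also been studied in connection with computation and with periodic forcing [7]. In these works the compression comes from the reset: all units driven above threshold restart from the same value.

Kirst and Timme [8] tested this explanation with a partial reset, which retains a fraction $c$ of the excess input (see also [9]). In a homogeneous excitatory network of four units they found two unstable attractors, each enclosed by the other's basin, at $c=0$. For $c>0$ these become non-attracting saddles in a heteroclinic cycle. They attribute the transition to the local invertibility of the flow under an invertible reset, and report it for larger networks without proof. However, each reception also removes a pulse from the state, so invertible responses need not compose to an invertible flow. To our knowledge it has remained open whether an invertible reset excludes unstable attractors. The exclusion criterion of [5] takes local invertibility as a hypothesis.

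Here we show that the transition can fail for the entire range of $c$. We construct networks of attracting saddles with any prescribed successor for each saddle, in which a compression by sub-threshold pulses replaces the compression by the reset. We then prove a matching obstruction for all network sizes. For periodic orbits that at some time have no pulse in transit, unstable attractors occur at only countably many $c$, unless the network contains inhibition and its couplings satisfy an algebraic relation. Two further examples show that the obstruction needs both its exceptional values of $c$ and its condition on the orbit.

We use the model of [8]. The phases $\phi_1,\dots,\phi_N$ grow at unit speed and determine potentials

$$u_i=U(\phi_i)=b^{-1}\ln\big(1+(e^b-1)\phi_i\big),\qquad b>0. \tag{1}$$

A unit with $u_i\ge1$ fires and is reset to $c(u_i-1)$, where $c\in[0,1]$. A pulse from unit $j$ arrives after a delay $\tau>0$ and adds $\varepsilon_{ij}$ to $u_i$. Simultaneous pulses are summed and applied before the threshold is tested. A reset that leaves $u_i\ge1$ is repeated without a further pulse; this does not happen on any trajectory used in our examples.

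Set $L=e^b$ and $x_i=e^{bu_i}$, and multiply time by $L-1$. Then $x_i$ grows at unit speed, the threshold is $L$, and the delay is $d=(L-1)\tau$. Reception and reset become

$$x_i\mapsto a_{ij}x_i,\quad a_{ij}=e^{b\varepsilon_{ij}},\qquad\qquad x_i\mapsto K(x_i)=(x_i/L)^c. \tag{2}$$

A coupling is excitatory if $a_{ij}>1$ and inhibitory if $a_{ij}<1$. For $x\ge L$,

$$1\le K(x)\le x/L,\qquad 0\le K'(x)\le 1/L. \tag{3}$$

A unit fires *freely* if it reaches threshold by its own growth, and is *triggered* if a pulse takes it there. As in [8], $s_i$ denotes a firing of unit $i$, $r_i$ denotes the reception of its pulse, and parentheses group simultaneous events.

A state consists of $x\in(0,L)^N$ and the ages of the finitely many pulses in transit. Fixing the number of pulses from each unit gives a finite-dimensional component of state space. A set is *null* if it has Lebesgue measure zero in every component. We write $\mathcal M$ for the component with no pulses in transit.

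Given a periodic orbit $A$, take a small Poincaré section $\mathcal P$ through a point of $A$ between events, inside $\mathcal M$ whenever $A$ meets $\mathcal M$. Let $\Lambda\subset\mathcal P$ be the set of points that return to $\mathcal P$ cycle after cycle forever. The basin $\mathcal B(A)$ consists of the states whose trajectories reach $\Lambda$ and whose returns converge to $A$. Following [5], $A$ is an *unstable attractor* if $\mathcal B(A)$ is not null while $\Lambda$ is null in a sufficiently small $\mathcal P$. It is *enclosed* by $\mathcal B(A')$ if almost every point of such a section lies in $\mathcal B(A')$.

Our networks consist of a *pair*, units 1 and 2, and of *relays* $3,\dots,N$. Let $f$ be any map from the set of relays to itself without fixed points. Take $L=64$ and $d=16$, that is, $b=\ln64$ and $\tau=16/63$. There is no self-coupling, and for distinct relays $j,l$ we set

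$$a_{12}=a_{21}=\tfrac14,\quad a_{1j}=a_{2j}=3,\quad a_{j1}=2,\quad a_{j2}=1,\quad
a_{lj}=\begin{cases}1/14,&l=f(j),\\ 1/64,&\text{otherwise.}\end{cases} \tag{4}$$

**(I)** *For every $N\ge4$, every such $f$ and every $c\in[0,1]$, the network (4) has hyperbolic saddle orbits $A_3,\dots,A_N$ that meet $\mathcal M$. Each $A_j$ is an unstable attractor and is enclosed by $\mathcal B(A_{f(j)})$. In particular, for $N=4$ two unstable attractors are enclosed by each other's basins at every reset strength.*

To prove this we first compute a return map. On the section $\{x_1=63\}\subset\mathcal M$ we use the coordinates $\delta=x_1-x_2$ and $y_l=x_l+17$ for the relays. If unit 1 fires at $t=0$, then unit 2 fires at $t=\delta$, and $y_l$ is the value of $x_l$ just before the pulse of unit 1 arrives. Consider the domain

$$\mathcal C_j=\big\{|\delta|\le\tfrac12,\quad 35\le y_j\le39,\quad y_l\le24\ \text{ for } l\ne j\big\}. \tag{5}$$

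At $t=16$ relay $j$ is triggered and reset to $K(2y_j)\in[1,39/32]$. The other relays jump to $2y_l\le48$, and $x_2$ drops to $(17-\delta)/4$. At $t=16+\delta$, $x_1$ drops to $(17+\delta)/4$.

At $t=32$ the pulse of relay $j$ arrives. It finds the other relays at $2y_l+16\le64$ and inhibits them before they fire. It lifts the pair to

$$x_1=\tfrac34(81-3\delta)<62,\qquad x_2=\tfrac34(81-\delta)<62 .$$

No pulse is now in transit, and unit 1 next fires at

$$T=(141+9\delta)/4\in[34.125,\,36.375]. \tag{6}$$

For either sign of $\delta$, the return map on $\mathcal C_j$ is therefore

$$\delta'=-\tfrac32\delta,\qquad y_j'=K(2y_j)+T,\qquad y_l'=a_{lj}(2y_l+16)+T-16\quad(l\ne j). \tag{7}$$

This map preserves the bounds on $y_j$ and on every $y_l$ with $l\ne j,f(j)$. For $\delta=0$ it also preserves $y_{f(j)}\le24$, since $64/14+77/4<24$. By (3) it contracts $\mathcal S_j=\mathcal C_j\cap\{\delta=0\}$ to a fixed point, which lies in the interior of $\mathcal C_j$. This is the orbit $A_j$, with event sequence

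$$(s_1,s_2)(r_1,r_2,s_j)(r_j). \tag{8}$$

Its multipliers are $-3/2$, $1/7$, and $N-3$ numbers in $[0,1/32]$. It is thus a hyperbolic saddle, and $\Lambda$ lies in the null set $\{\delta=0\}$.

Next we follow a perturbation away from $A_j$. Put $k=f(j)$. The fixed point has $y_k^*=24-5/24$, and by (7) the quantity

$$v=y_k-y_k^*+\tfrac{63}{46}\delta$$

obeys $v'=v/7$. Start in $\mathcal C_j$ with $0<|\delta_0|\le1/100$ and $|y_k-y_k^*|\le1/100$. Then $|v|<1/40$ under all iterates of (7).

Since $\delta_n=(-3/2)^n\delta_0$, there is a first index $m$ with $-\frac{63}{46}\delta_m>\frac14$, and $m\ge2$. Comparison with the index $m-2$ gives $\frac{63}{46}|\delta_n|\le\frac9{16}$ for all $n\le m$. Up to step $m$ we therefore have $|\delta|<1/2$ and $y_k<24.5$. At step $m$, formula (7) would give $y_k-y_k^*>\frac14-\frac1{40}>\frac5{24}$. The trajectory must hence leave $\mathcal C_j$ by step $m$, and it does so by entering

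$$\mathcal D_{jk}=\big\{|\delta|\le\tfrac12,\quad 35\le y_j\le39,\quad 24<y_k\le24.5,\quad y_l\le24\ \text{ for } l\ne j,k\big\}. \tag{9}$$

It remains to show that $\mathcal D_{jk}\subset\mathcal B(A_k)$. We do so for any two distinct relays $j,k$. Let $\rho=2y_k-48\in(0,1]$. The cycle begins as before, except that relay $k$ fires freely at $t=32-\rho$, just ahead of its inhibition. After the reception at $t=32$ we have $0<x_k\le1/7$, and all other relays are below 18. The pair fires at $T$ and $T+\delta'$.

The pulse of relay $k$ arrives at $t=48-\rho$, while both pulses of the pair are in transit. It lowers all other relays below $34/14<5/2$ and triples the difference $x_1-x_2=\delta'$. Put $X=115-2\rho-2T$. Unit 2 then receives its partner's pulse at time $T+16$ with $x_2=X-3\delta'$. Unit 1 receives its partner's pulse at time $T+16+\delta'$ with $x_1=X+\delta'$. Both values are below 50, so neither unit has fired again. Afterwards

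$$x_1(t)=\frac{X+\delta'}4+(t-T-16-\delta')=\frac{X-3\delta'}4+(t-T-16)=x_2(t). \tag{10}$$

The pair is now exactly synchronized, and only sub-threshold pulses were involved.

By (6) and (7), $(X-3\delta')/4=89/8-\rho/2$. Just after $t=T+16$ the relays satisfy

$$2T-32<x_k\le2T-32+\tfrac27,\qquad x_l<2T-57\quad(l\ne k).$$

Once both pulses of the pair have arrived, no pulse is in transit. Relay $k$ leads the pair by an amount in $(25,31)$ and leads every other relay by more than 25. It therefore fires next, and its pulse finds the pair in $(49,55)$ and the other relays below 55. Moving the origin of time to this arrival, we obtain the following values after each event.

| $t$ | event | $x_1=x_2$ | $x_k$ | other relays |
|---|---|---|---|---|
| $0$ | $(r_k,s_1,s_2)$ | $z\in[1,2.6)$ | $17$ | $<4$ |
| $16$ | $(r_1,r_2,s_k)$ | $(z+16)/4$ | $K(66)\in[1,33/32]$ | $<40$ |
| $32$ | $(r_k)$ | $60+3z/4<62$ | $16+K(66)$ | $<4$ |

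At the next crossing of the section, $\delta=0$, $y_k=36+K(66)-3z/4\in(35,37)$, and $y_l<23.25$ for $l\ne k$. This point lies in $\mathcal S_k$ and converges to $A_k$. Since $\mathcal D_{jk}$ has nonempty interior, every $A_k$ is an attractor. Moreover, every point of the section near $A_j$ with $\delta\neq0$ converges to $A_{f(j)}$. This proves (I).

The reset entered the proof only through (3). Hence (I) also holds if $c(u-1)$ is replaced by $R(u-1)$ for any smooth $R$ with $R(0)=0$ and $0\le R'\le1$.

For general factors $h=a_{12}=a_{21}$ and $g=a_{1j}=a_{2j}$, the difference $x_1-x_2$ in (10) equals $[h(1+g)-1]\delta'$. It vanishes identically when

$$h(1+g)=1. \tag{11}$$

This is a zero-slope case of the synchronization by delayed inhibition studied in [3]. It is the only exact cancellation we used. Once 24 is read as $(L-d)/a_{j1}$, the estimates that select the events and domains all have a margin that is uniform in $c$. Thus (I) persists under small changes of $b$, $\tau$ and the five nontrivial factors in (4), subject to (11). Within this family it has codimension one, as does the condition $c=0$ in [8].

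We now show that neither the inhibition nor the tuning can be removed.

**(II)** *Fix $N$, $b>0$ and $\tau>0$. There are countably many polynomials $Q_n$ in the factors $a_{ij}$, none of which vanishes at any point with all $a_{ij}\ge1$, with the following property. If $Q_n(a)\ne0$ for all $n$, then for all but countably many $c\in[0,1]$:*

*(a) for every $t\ge0$ and every null set $Z\subset\mathcal M$, the initial states that lie in $Z$ at time $t$ form a null set;*

*(b) no periodic orbit that meets $\mathcal M$ is an unstable attractor.*

The exceptional values of $c$ may depend on the network. The hypothesis on $a$ holds for every network without inhibition, whatever its wiring and delay. It also holds almost everywhere in any linear space of coupling matrices $\varepsilon$, such as one defined by symmetries or absent links. Indeed, each $Q_n$ is analytic in $\varepsilon$ and nonzero at $\varepsilon=0$. For orbits that meet $\mathcal M$, codimension one is therefore the best possible for persistence over an interval of $c$.

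Part (b) follows from (a). If $\Lambda$ is null in $\mathcal P\subset\mathcal M$, then the set $Z$ that it sweeps out during a short free evolution is null in $\mathcal M$. Every trajectory in the basin lies in $Z$ at some rational time, so the basin is null.

To prove (a) we use the variables $\theta_i=t-x_i$, which are constant between events. Let $x$ denote the initial values, and $\sigma$ the arrival times of the pulses initially in transit. We list the events in order, one affected unit at a time. For each reception we record the senders, the origin of one arriving pulse, and whether the unit is triggered. There are countably many finite lists of this kind.

Fix one list. An event at time $t_e$ changes the variable $\theta$ of the affected unit to

$$\theta^+=\begin{cases}\theta+L-1, & \text{free firing},\\ t_e-\alpha(t_e-\theta), & \text{sub-threshold reception},\\ t_e-\xi^c,\quad \xi=\alpha(t_e-\theta)/L, & \text{triggered firing}.\end{cases} \tag{12}$$

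Here $\alpha$ is the product of the factors of the arriving pulses. A repeated reset is the third case with $\alpha=1$. A free firing occurs at $t_e=\theta+L$. Any other event time is a multiple of $d$ plus either a component of $\sigma$ or the time of an earlier free firing.

These formulas define the final values $\Theta(x,\sigma,c)$ as real-analytic functions on the open set $\Omega$ where $c<3$ and all successive $\xi$ are positive. We do not require a point of $\Omega$ to realize the list, but every trajectory that does realize it starts in $\Omega$. Differentiating (12) with respect to $x$ gives

$$\mathrm d\theta^+=\lambda_e\,\mathrm d\theta+(1-\lambda_e)\,\mathrm dt_e,\qquad \lambda_e=1,\quad \alpha,\quad c\,\alpha\,\xi^{c-1}/L \tag{13}$$

in the three cases. Each $\mathrm dt_e$ is either zero or a previous value of some $\mathrm d\theta_i$. The Jacobian $J=\det(\partial\Theta/\partial x)$ is thus a fixed polynomial in the slopes $\lambda_e$.

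This polynomial does not vanish when all $\lambda_e\ge1$. To see this, we run the averaging argument used for inhibitory networks in [10] backwards in time. Suppose that (13) sends a nonzero initial variation to zero. Let $\mu>0$ be the largest $|\mathrm d\theta_i|$ over all units and stages, and take the last stage at which it is attained. This is not the final stage. The next event therefore acts on a unit with $|\mathrm d\theta|=\mu$ and yields $|\mathrm d\theta^+|<\mu$. But $|\mathrm dt_e|\le\mu$, and

$$\mathrm d\theta=\lambda_e^{-1}\,\mathrm d\theta^++(1-\lambda_e^{-1})\,\mathrm dt_e \tag{14}$$

is a convex combination with positive first weight. Hence $|\mathrm d\theta|<\mu$, a contradiction.

A reset with $c\le1$ typically has $\lambda_e<1$, so we apply this observation at the unphysical value $c=3$. There the formulas (12) are polynomial and define a Jacobian $J_3(x,\sigma)$ for all real arguments. Let $Q(a)$ be the sum of the squares of its coefficients. These polynomials, one for each list, are the $Q_n$ in (II).

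Suppose that all $a_{ij}\ge1$, and fix $\sigma$. If one of the polynomials $\xi$ is constant in $x$, then $\mathrm dt_e=\mathrm d\theta$ at that event, and its slope can be replaced by 1 without affecting (13). Choose a direction in $\mathbb R^N$ on which none of the top-degree parts of the remaining $\xi$ vanishes. Far out in this direction their slopes $3\alpha\xi^2/L$ all exceed 1. Every slope is then at least 1, so $J_3\neq0$ there and $Q(a)\ne0$.

We now return to $c<3$ by analytic continuation and show that, if $Q(a)\ne0$, then $J$ does not vanish identically on any open subset of $\Omega$. Suppose that it vanishes near $(x^0,\sigma^0,c^0)$. Choose $(x^1,\sigma^1)$ with $J_3\ne0$. Restrict all functions to the line through $(x^0,\sigma^0,c^0)$ and $(x^1,\sigma^1,3)$, parametrize it by $c$, and let $c$ be complex.

To control the branches of $\xi^c$ we use the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ [11]. A set or function is *definable* if it is described by a first-order formula in real constants, arithmetic, order, $\exp$, and analytic functions restricted to compact cubes. The theorem states that every definable subset of $\mathbb R$ is a finite union of points and intervals.

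By induction over the events, we construct a path from $c^0$ towards 3 that ends in a real interval $[3-\eta,3)$ and has two properties:

1. All quantities in (12) and all slopes computed so far continue analytically along the path.
2. On the final interval their real and imaginary parts are definable, and they tend to the values given by the polynomial formulas at $(x^1,\sigma^1,3)$.

We start with the real segment. Only a triggered firing requires an argument. Its $\xi$ has both properties by induction, and it is not identically zero because it is positive at $c^0$. Its zeros on the final interval form a discrete definable set, so there are finitely many. The rest of the path is compact and also contains only finitely many zeros. We avoid them all by detours small enough to leave the earlier continuations unchanged.

Now shorten the final interval so that it contains no detour and both $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ have constant sign on it, possibly zero. The continued argument of $\xi$ is then bounded and definable. Hence $\xi^c=|\xi|^ce^{ic\arg\xi}$ and $\xi^{c-1}$ are definable. Let $\xi_*$ be the limit of $\xi$. If $\xi_*\ne0$, these powers tend to $\xi_*^3$ and $\xi_*^2$ on every branch. If $\xi_*=0$, both tend to zero. This completes the induction.

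The continuation of $J$ along the final path is identically zero, yet it tends to $J_3(x^1,\sigma^1)\neq0$. This is the required contradiction.

Finally, cover $\Omega$ by countably many open boxes $B\times I\subset\Omega$, with $(x,\sigma)\in B$ and $c\in I$. In each box, $J(x,\sigma,\cdot)$ is a nonzero analytic function for some $(x,\sigma)$. Thus $J(\cdot,\cdot,c)$ vanishes identically on $B$ for only countably many $c$. Discard these values for all boxes and all lists.

For any remaining $c$, analyticity gives $J\ne0$ almost everywhere. The map $(x,\sigma)\mapsto(\Theta,\sigma)$ is then a local diffeomorphism almost everywhere, and its preimages of null sets are null. Since $x_i(t)=t-\Theta_i$, the union over all lists gives (a). This proves (II).

Statement (II) confirms the loss of attraction predicted in [8] for excitatory networks of every size, for orbits that meet $\mathcal M$ and up to countably many $c$. One might expect $c=0$ to be the only exception. This is false even for homogeneous all-to-all coupling.

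**(III)** *Let $N=3$, $L=18$, $d=2/3$ and $a_{ij}=3$ for all $i\ne j$, without self-coupling. There is a continuous family of saddle orbits $A(c)$, $c\in[0,1]$, that meet $\mathcal M$. The set of $c$ for which $A(c)$ is an unstable attractor is at most countable and contains both $0$ and $1$.*

The event sequence is (8) with $j=3$. Units 1 and 2 fire at $t=0$, jump to 5 at $t=d$ and to 17 at $t=2d$, and fire again at $t=7/3$. The value $p$ of $x_3$ just before their pulses arrive obeys $p'=(p/2)^c+7/3$. This is a contraction of $[2,18]$ with a fixed point $p^*\in[10/3,14/3]$.

Since $3p^*<18<9p^*$, a small lag $\delta$ within the pair leaves unit 3 triggered by the later pulse. The exchange of pulses within the pair multiplies the lag by 5, and the pulse of unit 3 multiplies it by 3. Hence $A(c)$ is a saddle with $\Lambda\subset\{\delta=0\}$, and (II) gives countability.

For $c=0$, take the open set of states in $\mathcal M$ in which unit 3 fires first and its pulse finds $x_1,x_2\in(6,18)$. Both units are reset to 1, then $p=7/3$, and the trajectory converges to $A(0)$.

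For $c=1$, start at $t=-1/4$ with $x_1=x_2=71/4$, $x_3=215/12$, and one pulse of unit 3 due at $t=1/3$. Unit 3 fires at $t=-1/6$ and the pair fires at $t=0$. The values after the subsequent events are as follows.

| $t$ | event | $x_1=x_2$ | $x_3$ |
|---|---|---|---|
| $1/3$ | $(r_3)$ | $4$ | $3/2$ |
| $1/2$ | $(r_3)$ | $25/2$ | $5/3$ |
| $2/3$ | $(r_1,r_2,s_1,s_2)$ | $19/9$ | $33/2$ |
| $4/3$ | $(r_1,r_2,s_3)$ | $25/3$ | $103/12$ |
| $2$ | $(r_3,s_1,s_2)$ | $3/2$ | $37/4$ |

Nearby initial states produce the same firings and nearby values. In particular, near $t=4/3$ unit 3 is triggered by the first pulse and tripled by the second, which for $c=1$ again gives approximately $103/12$.

For such a state, let unit 1 fire at time 0 and unit 2 at time $\delta\ge0$, exchanging labels if necessary. Let $Y$ be the value of $x_1$ just before time $d$. Unit 2 is reset to $(Y-9\delta)/6$ at time $d$, and unit 1 to $(Y+\delta)/6$ at time $d+\delta$. Once their new pulses have arrived, at time $2d+\delta$,

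$$x_1=3\Big(\frac{Y+\delta}6+d-\delta\Big)+\delta=3\Big(\frac{Y-9\delta}6+d+\delta\Big)=x_2. \tag{15}$$

An open set of states is thus synchronized exactly. The pair next fires with a reset value $z$ near $3/2$, and $p$ is near $119/12$.

As long as $z\ge10/9$, the pair and unit 3 trigger each other in turn, with $z'=(9z+8)/18$ and $p'=p/2+4/3$. Because the first map contracts towards $8/9$, we reach $z<10/9$ after finitely many rounds, while $p$ stays in $[2,18)$. From then on the pair fires freely and $p\to p^*$. This proves (III).

The condition in (II) that the orbit meets $\mathcal M$ is also necessary. Take $N=3$, $L=64$, $d=40$, $a_{ij}=2$ for $i\ne j$, and any $c\in[0,1)$. There is an orbit on which all three units trigger each other once per delay. Their reset value $z^*$ is the fixed point of the contraction $z\mapsto((z+40)/16)^c$ of $[1,4]$.

Almost every small perturbation of the state separates the three arrival times. Each unit is then triggered by its first pulse and doubled by its second. It restarts near $2^{1-c}z^*\ne z^*$, so $\Lambda$ is null. This jump is the super-instability noted in [4].

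However, the earliest pulse triggers two units at the same instant, and one delay later their pulses trigger all three at the same instant. The remaining late pulse is sub-threshold. From then on all firings are simultaneous and the reset values converge to $z^*$. The orbit is therefore an unstable attractor. Since all threshold inequalities are strict, it remains one on an open set of homogeneous parameters $(b,\varepsilon,\tau)$.

To summarize, making the reset invertible does not by itself turn unstable attractors into non-attracting saddles. With tuned inhibition, networks of unstable attractors persist from complete loss to complete conservation of the excess input. With excitation alone, attracting saddles that meet $\mathcal M$ are confined to countably many reset strengths, but they can reappear at $c=1$. These findings agree with the view of [5,8] that non-invertibility creates unstable attractors, and they identify delayed pulse exchange as a second source of it.

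For the design of switching networks, (I) provides a way to keep unstable attractors that is insensitive to the details of the reset, while (II) shows what this requires of the couplings. We have not determined whether an excitatory network can have an exceptional value in $0<c<1$, nor whether (II) extends beyond the logarithmic rise function (1).

---

[1] J. Milnor, Commun. Math. Phys. **99**, 177 (1985).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[3] U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995); Phys. Rev. E **57**, 2150 (1998).

[4] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 154105 (2002); Chaos **13**, 377 (2003).

[5] P. Ashwin and M. Timme, Nonlinearity **18**, 2035 (2005).

[6] H. Broer, K. Efstathiou, and E. Subramanian, Nonlinearity **21**, 13 (2008); **21**, 1385 (2008).

[7] F. Schittler Neves and M. Timme, Phys. Rev. Lett. **109**, 018701 (2012); H.-L. Zou, Z.-C. Deng, W.-P. Hu, K. Aihara, and Y.-C. Lai, arXiv:1704.04185.

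[8] C. Kirst and M. Timme, Phys. Rev. E **78**, 065201(R) (2008); arXiv:0709.3432.

[9] C. Kirst, T. Geisel, and M. Timme, Phys. Rev. Lett. **102**, 068101 (2009); C. Kirst and M. Timme, arXiv:0812.1786.

[10] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[11] L. van den Dries and C. Miller, Israel J. Math. **85**, 19 (1994).
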